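\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MV}{MV}

\begin{document}

\title{The Cost of Bounded Underapproximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Every context-free language $L$ keeps its Parikh image when it is intersected
with a suitable expression $w_1^*\cdots w_k^*$. Ganty, Majumdar and Monmege
construct such an expression and use it to search for bugs in recursive
programs. We determine how small the output of any such construction can be,
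for grammars in Chomsky normal form with $n$ variables and $p$ letters. If $p$
tends to infinity and $p=o(n)$, then the number of distinct words $w_i$ needed
in the worst case is $2^{n+o(n)}$. The lower bound comes from a grammar that
runs Poincar\'e's continued fraction algorithm on the weights of its letters.
The upper bound comes from a B\'ezout inequality for the equations of the
grammar over the min-plus semiring.

For all $p\geq 3$ and large $n$, the worst-case number of distinct words, number
of factors and total length are each $2^{\Theta(n\log(2+p/n))}$. For the last
two measures this also holds when $p=2$. As applications, again for
$p\to\infty$ and $p=o(n)$, we show that $2^{n+o(n)}$ is the worst-case number of
distinct periods in Parikh's theorem, and the worst-case number of variables in
a grammar, with productions of any length, for a Parikh-equivalent bounded
subset.
\end{abstract}

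\section{Introduction}

One way to look for bugs in a recursive program is to inspect only the
executions that match an expression $B=w_1^*\cdots w_k^*$. Under this
restriction, reachability becomes decidable for multithreaded procedural
programs and for some classes of programs with counters, at a cost that grows
with $B$ \cite{GMM,EG11,GI15}.

Ganty, Majumdar and Monmege \cite{GMM} proposed a principled choice of $B$. If
$L$ is the context-free language of executions, they require that $L\cap B$ have
the same Parikh image as $L$. We call such a $B$ a \emph{cover} of $L$. Covers
always exist \cite{LL79,BL81}, and \cite{GMM} computes one from Newton's
iterates for a grammar of $L$.

We ask how far this construction, or any other, can be improved. The
\emph{rank} of $B$ is the number of distinct words among the $w_i$, its
\emph{width} is $k$, and its \emph{size} is $|w_1|+\cdots+|w_k|$. The rank is
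the number of different loops that an analysis has to iterate, and it is a lower
bound on the other two measures. Throughout, the input is a grammar in Chomsky
normal form with $n$ variables and $p$ letters. We make three contributions.

\smallskip\noindent
{\bf A lower bound with the optimal base.}
For every $\epsilon>0$ we give a fixed alphabet and, for all large $n$, a grammar
over it whose covers all have rank at least $(2-\epsilon)^n$. If $p$ tends to
infinity with $n$, however slowly, the bound becomes $2^{n-o(n)}$.

To reach base $2$, almost every variable must contribute a factor of two, which
leaves almost none for constants or bookkeeping. We view a grammar as a circuit
that computes maximal weights of words. Such a circuit can merge-sort $q$ numbers
with $q\log_2q+O(q)$ variables, and in doing so it distinguishes $q!$ cases. With
$O(q)$ more variables it passes to the gaps between the sorted numbers. The gaps
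can again be in any order, so the step can be repeated.

\smallskip\noindent
{\bf A matching construction.}
Every grammar has a cover of rank at most $p\,2^{n+1}\binom{n+p}{n}^2$, which is
$2^{n+o(n)}$ when $p=o(n)$. The factor $2^n$ is the B\'ezout number of the $n$
quadratic equations of the grammar. We show that it suffices to iterate loops
that can be read off min-plus solutions of these equations, and we count the
solutions by mixed volumes. The same cover has size
$2^{O(n\log(2+p/n))}$. For every $p\geq 2$ this is optimal up to the constant in
the exponent.

\smallskip\noindent
{\bf Semilinear sets, bounded grammars and counter machines.}
For $p\to\infty$ and $p=o(n)$ we obtain the same worst case $2^{n+o(n)}$ for the
number of distinct periods in a semilinear description of the Parikh image, and
for the number of variables in an arbitrary context-free grammar for a
Parikh-equivalent bounded subset. We also observe that spreading the analysis of
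a counter machine over several rounds does not avoid the lower bound.

\smallskip
Two constants remain open. For width and size, in the range $p\to\infty$,
$p=o(n)$, we only place the base of the exponential between $2$ and $4$. We also
do not determine the best base for any one fixed alphabet.

\smallskip\noindent
{\bf Related Work.}
The closest results are those of Kopczy\'nski \cite{Kop15}, announced in
\cite{KT10}. He gives grammars with $O(m)$ variables over three letters whose
Parikh images span cones with $2^m$ extreme rays \cite[Sect.~4]{Kop15}. He also
describes the Parikh image of any grammar with $2^{O(np)}$ distinct periods and
constants of size $2^{\mathrm{poly}(n,p)}$ \cite[Th.~2.13]{Kop15}. These results
are not stated for covers, but they readily give worst-case rank $2^{\Theta(n)}$
for each fixed $p\geq3$. So exponential growth as such is not new. The two
exponents obtained in this way differ by a factor of order $p$. We close that gap
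to a constant for all $p\geq 3$, and to $1+o(1)$ for $p\to\infty$, $p=o(n)$.

Hrube\v{s} and Yehudayoff \cite{HY21} construct small monotone circuits whose
Newton polytopes have planar projections with exponentially many vertices.
Multiplying the number of linear pieces by repeated folding is a known idea,
present in Kopczy\'nski's example and in work on neural networks \cite{MPCB14}.
The folding map that we use, sorting followed by taking gaps, is Poincar\'e's
algorithm (see \cite{Nog95}). Our upper bound uses Esparza's flow description of
derivations \cite{Esp97}, the mixed subdivisions of Huber and Sturmfels
\cite{HS95}, and a rounding argument in the style of Cook, Gerards, Schrijver and
Tardos \cite{CGST86}. Our references to \cite{GMM} are to its arXiv version.

\section{Preliminaries}

Logarithms are in base $2$. We write $\unit_i$ for a unit vector, $\supp x$ for
the set of nonzero coordinates of $x$, and $\|x\|$ for the $\ell_1$-norm. The
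\emph{Parikh image} $\Pi(w)$ counts the occurrences of each symbol in the word
$w$, and $\Pi(L)=\{\Pi(w)\mid w\in L\}$.

\smallskip\noindent
{\bf Grammars and Covers.}
A grammar $G=(\X,\Sigma,\delta)$ has variables $\X$, letters $\Sigma$ and
productions $\delta$. The production $X\to\alpha$ has \emph{head} $X$ and
\emph{body} $\alpha$. We write $L_X$ for the set of terminal words derived from
$X$. The language of $G$ is $L_S$, where $S$ is the initial variable. The grammar
is in \emph{Chomsky normal form} (CNF) if each body is one letter or two
variables. A \emph{pump} at $X$ is a derivation $X\Rightarrow^*uXv$ with
$u,v\in\Sigma^*$.

A \emph{cover} of $L$ is an expression $B=w_1^*\cdots w_k^*$, with nonempty words
$w_i$, such that $\Pi(L\cap B)=\Pi(L)$. For $\mu\in\{\rank,\wid,\size\}$, let
$\mu(L)$ be the least value of $\mu$ on a cover of $L$. Let $\mu(n,p)$ be the
largest $\mu(L)$ over the languages of CNF grammars with at most $n$ variables
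and at most $p$ letters. Clearly $\rank\leq\wid\leq\size$.

\smallskip\noindent
{\bf Runs and Circulations.}
Let $I=\X\cup\Sigma$. Let $A$ be the $I\times\delta$ matrix whose column for
$\rho=(X\to\alpha)$ is $A_\rho=\Pi(\alpha)-\unit_X$, and let $A^\X$ consist of
its rows indexed by variables. For $g\in\reals_{\geq0}^\delta$, let $\var(g)$ be
the set of heads of productions in $\supp g$. A set of productions defines a
graph on $\X$, with edges from each head to the variables of its body.
Reachability \emph{via} the set refers to this graph.

A \emph{run} is the vector $g\in\nats^\delta$ that counts the productions in a
derivation $S\Rightarrow^*w$ with $w\in\Sigma^*$. It satisfies
$Ag=\Pi(w)-\unit_S$.

\begin{lemma}[from \cite{Esp97}]\label{lem:euler}
In any grammar, $g\in\nats^\delta$ is a run if and only if $A^\X g=-\unit_S$ and
every variable of $\var(g)$ is reachable from $S$ via $\supp g$.
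\end{lemma}

A \emph{circulation} is a vector $f\in\reals_{\geq0}^\delta$ with $A^\X f=0$.
Every variable in the body of a production of $\supp f$ then belongs to
$\var(f)$.

\smallskip\noindent
{\bf Circuits.}
A \emph{circuit} of an integer matrix is a nonzero kernel vector that has minimal
support and coprime integer entries. By Cramer's rule, its entries are at most
the largest minor in absolute value (the empty minor is $1$). If the matrix has
$N$ columns, every real kernel vector $x$ has a \emph{conformal decomposition}:
it is a positive combination of at most $N$ circuits, each nonzero entry of which
has the same sign as the corresponding entry of $x$. We refer to \cite{Sch86} for
linear programming.

\smallskip\noindent
{\bf Mixed Volumes.}
The mixed volume $\MV(\Delta_1,\ldots,\Delta_m)$ of polytopes in $\reals^m$ is
the coefficient of $\lambda_1\cdots\lambda_m$ in
$\vol(\sum_i\lambda_i\Delta_i)$. It is nonnegative and monotone under inclusion,
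and it vanishes if some $\Delta_i$ is a point. It equals $m!\vol(\Delta)$ if all
$\Delta_i$ equal $\Delta$, and $|\det(d_1,\ldots,d_m)|$ if each $\Delta_i$ is a
segment whose endpoints differ by $d_i$ \cite[Ch.~5]{Sch14}.

For a finite nonempty list $T$ of affine functions on $\reals^m$, let $\Delta(T)$
be the convex hull of their gradients. Let $T(y)$ be the sublist of the functions
that attain the minimum at $y$. For any lists $T_1,\ldots,T_m$,
\begin{equation}\label{eq:mv}
\MV\bigl(\Delta(T_1),\ldots,\Delta(T_m)\bigr)
=\sum_{y\in\reals^m}\MV\bigl(\Delta(T_1(y)),\ldots,\Delta(T_m(y))\bigr).
\end{equation}
Indeed, for positive $\lambda_i$ the full-dimensional polytopes among the
$\sum_i\lambda_i\Delta(T_i(y))$ tile $\sum_i\lambda_i\Delta(T_i)$, and one
compares coefficients in the volumes (see \cite{HS95} and
\cite[Sect.~4.6]{MS15}).

Call $m$ lists \emph{transversal} if one can choose two functions from each so
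that the $m$ differences of gradients are linearly independent.

\begin{lemma}\label{lem:bezout}
Let $T_1,\ldots,T_m$ be lists of affine functions on $\reals^m$ whose gradients
are integer points of a polytope $\Delta$.
\begin{enumerate}
\item[(a)] There are at most $m!\vol(\Delta)$ points $y$ at which
$T_1(y),\ldots,T_m(y)$ are transversal.
\item[(b)] If $T_1,\ldots,T_m$ are transversal, then some $y$ satisfies
$|T_i(y)|\geq2$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By monotonicity, transversal lists have mixed volume at least $1$, and the left
side of \eqref{eq:mv} is at most $m!\vol(\Delta)$. This gives (a). In (b) the left
side is positive, so some term on the right is positive. In that term no
$\Delta(T_i(y))$ is a point. \qed
\end{proof}

\noindent
{\bf Proof Plan.}
We prove the following theorem.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is a $p$ such that
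$\rank(n,p)\geq(2-\epsilon)^n$ for all large $n$.
\item[(ii)] If $p=p(n)$ tends to infinity and $p=o(n)$, then
$\rank(n,p)=2^{n+o(n)}$.
\item[(iii)] For all $n$ above an absolute constant and all $p\geq3$, each of
$\rank(n,p)$, $\wid(n,p)$ and $\size(n,p)$ is $2^{\Theta(n\log(2+p/n))}$, with
absolute constants. For width and size this also holds when $p=2$.
\end{enumerate}
\end{theorem}

Sect.~\ref{sec:lower} proves the lower bounds and Sect.~\ref{sec:upper} proves
the upper bounds. The two sections are independent. Sect.~\ref{sec:appl} gives
the applications.

\section{A Grammar That Needs Many Words}\label{sec:lower}

\subsection{From Vertices to Words}

Call a nonempty language $F$ \emph{uniform} if all its words have the same length
$\ell\geq1$. Its \emph{vertices} are those of the polytope $\conv\Pi(F)$. They all
have norm $\ell$, so no two are proportional.

\begin{lemma}\label{lem:vertices}
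If $F$ is uniform and has $M$ vertices, then $\rank(F^+)\geq M$.
\end{lemma}
\begin{proof}
Let $B=w_1^*\cdots w_k^*$ be a cover of $F^+$ and let $v$ be a vertex. For each
$m\geq1$ there is a word $z_m\in F^+\cap B$ with $\Pi(z_m)=mv$. It is a product of
$m$ words of $F$ whose Parikh images have average $v$. Since $v$ is a vertex,
they all equal $v$. A factor $x$ of $z_m$ consists of some of these words and at
most two fragments, so
\[ \bigl\|\Pi(x)-\tfrac{|x|}{\ell}\,v\bigr\|\leq4\ell. \]
As $z_m\in B$, it has a factor $x=w_i^e$ of length at least $m\ell/k$. One index
$i$ serves for infinitely many $m$. Dividing by $e$ and letting $m$ grow gives
$\Pi(w_i)=\frac{|w_i|}{\ell}v$. Distinct vertices therefore give distinct words.
\qed
\end{proof}

If $Y_1,\ldots,Y_m$ are variables of a CNF grammar and $m\geq2$, then
$(L_{Y_1}\cdots L_{Y_m})^+$ takes $m-1$ more variables: build the product with a
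new initial variable $S$, and add $S\to SS$.

\subsection{Sorting with a Grammar}

Fix a power of two $q\geq2$ and a number $r\geq1$ of rounds. The letters are
$a_0,\ldots,a_q$. The \emph{dyadic intervals} are the sets obtained from
$[q]=\{1,\ldots,q\}$ by repeated halving. We start with the productions
\[ P^0_i\to a_i,\qquad Q^0_i\to a_0\qquad(i\in[q]). \]
Round $j\in\{1,\ldots,r\}$ has a variable $E^j_{J,k}$ for each dyadic interval $J$
and each $0\leq k\leq|J|$. For $J=\{i\}$, the symbols $E^j_{J,0}$ and $E^j_{J,1}$
are other names for $Q^{j-1}_i$ and $P^{j-1}_i$. If $J$ has halves $J'$ and $J''$,
the productions are
\[ E^j_{J,k'+k''}\to E^j_{J',k'}\,E^j_{J'',k''}
\qquad(0\leq k',k''\leq|J|/2). \]
Write $E^j_k$ for $E^j_{[q],k}$, and let $E^j_{q+1}$ be another name for $E^j_q$.
For $1\leq j<r$, the inputs of the next round are given by
\[ P^j_i\to E^j_i\,E^j_i,\qquad Q^j_i\to E^j_{i-1}\,E^j_{i+1}
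\qquad(i\in[q]). \]
Finally, let $F_{q,r}=L_{E^r_0}L_{E^r_1}\cdots L_{E^r_q}$.

By induction, $P^j_i$ and $Q^j_i$ derive only words of length $(2q)^j$, and
$E^j_{J,k}$ only words of length $|J|(2q)^{j-1}$. So $F_{q,r}$ is uniform. A round
has $2q$ input variables and
$\sum_{s=1}^{\log q}\frac{q}{2^s}(2^s+1)=q\log q+q-1$ others. Hence $F_{q,r}^+$
has a CNF grammar with at most
\begin{equation}\label{eq:count}
r(q\log q+3q-1)+q\leq rq(\log q+4)
\end{equation}
variables.

\smallskip\noindent
{\bf Weights.}
For $\theta=(\theta_0,\ldots,\theta_q)\in\reals^{q+1}$ and a variable $X$, let
$\sigma(X)=\max\{\theta\cdot\Pi(w)\mid w\in L_X\}$. Define vectors
$t^j\in\reals^q$, which like $\sigma$ depend on $\theta$, by
\[ t^0_i=\theta_i-\theta_0,\qquad
t^j_i=2\sigma(E^j_i)-\sigma(E^j_{i-1})-\sigma(E^j_{i+1})\quad(1\leq j\leq r). \]
Thus $t^j_i=\sigma(P^j_i)-\sigma(Q^j_i)$ for $0\leq j<r$.

\begin{lemma}\label{lem:sort}
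Let $1\leq j\leq r$, and let $s_1\geq\cdots\geq s_q$ be the entries of $t^{j-1}$
in decreasing order. Then
\[ \sigma(E^j_k)=\sum_{i\in[q]}\sigma(Q^{j-1}_i)+s_1+\cdots+s_k
\qquad(0\leq k\leq q), \]
and $t^j=(s_1-s_2,\ldots,s_{q-1}-s_q,\,s_q)$.
\end{lemma}
\begin{proof}
Expanding $E^j_k$ down to the inputs of round $j$ gives exactly the strings
$Z_1\cdots Z_q$ with $Z_i\in\{P^{j-1}_i,Q^{j-1}_i\}$ in which the first
alternative is taken $k$ times. Taking it at position $i$ gains $t^{j-1}_i$. This
proves the first formula. So $\sigma(E^j_k)-\sigma(E^j_{k-1})$ equals $s_k$ for
$k\in[q]$, and it equals $0$ for $k=q+1$. The second formula follows. \qed
\end{proof}

\begin{example}
For $q=2$ a round, followed by the inputs of the next one, reads
\begin{align*}
E_0&\to Q_1Q_2, & E_1&\to P_1Q_2\mid Q_1P_2, & E_2&\to P_1P_2,\\
P'_1&\to E_1E_1, & Q'_1&\to E_0E_2,\\
P'_2&\to E_2E_2, & Q'_2&\to E_1E_2.
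\end{align*}
It maps $(t_1,t_2)$ to $(|t_1-t_2|,\min(t_1,t_2))$, which is a step of Euclid's
subtractive algorithm. \qed
\end{example}

\begin{proposition}\label{prop:lower}
The language $F_{q,r}$ has at least $(q!)^r$ vertices. Hence there is a CNF
grammar with $q+1$ letters and at most $rq(\log q+4)$ variables whose language
has rank at least $(q!)^r$.
\end{proposition}
\begin{proof}
For a permutation $\tau$ of $[q]$, define the invertible linear map
\[ U_\tau t=(t_{\tau(1)}-t_{\tau(2)},\ldots,t_{\tau(q-1)}-t_{\tau(q)},\,
t_{\tau(q)}). \]
All entries of $U_\tau t$ are positive if and only if
$t_{\tau(1)}>\cdots>t_{\tau(q)}>0$. For a sequence $\pi=(\pi_1,\ldots,\pi_r)$ of
permutations, let
\[ \Phi_\pi(\theta)=U_{\pi_r}\cdots U_{\pi_1}t^0(\theta),\qquad
\Omega_\pi=\{\theta\mid\Phi_\pi(\theta)\in\reals^q_{>0}\}. \]
The linear map $\Phi_\pi$ is onto, so $\Omega_\pi$ is open and nonempty.

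Let $\theta\in\Omega_\pi$. By downward induction on $j$, the vector
$U_{\pi_{j-1}}\cdots U_{\pi_1}t^0$ is positive and is strictly ordered by $\pi_j$.
By upward induction and Lem.~\ref{lem:sort}, this vector is $t^{j-1}$, and
$t^r=\Phi_\pi(\theta)$. In particular $\theta$ determines $\pi$, so the sets
$\Omega_\pi$ are pairwise disjoint.

The sorting permutations are constant on $\Omega_\pi$. So, by Lem.~\ref{lem:sort}
and induction on $j$, each $\sigma(E^j_k)$ is linear on $\Omega_\pi$. Write
$\sigma(E^r_k)=\theta\cdot v_{\pi,k}$ there. Since $\Omega_\pi$ is open,
$v_{\pi,k}$ is the unique point of $\Pi(L_{E^r_k})$ of maximal weight, for every
$\theta\in\Omega_\pi$. Therefore $v_\pi=\sum_{k=0}^qv_{\pi,k}$ is a vertex of
$F_{q,r}$.

Suppose that $v_\pi=v_{\pi'}$, and take $\theta\in\Omega_\pi$. We have
$\theta\cdot v_{\pi',k}\leq\theta\cdot v_{\pi,k}$ for all $k$, with equality in
the sum. By uniqueness, $v_{\pi',k}=v_{\pi,k}$ for all $k$. These vectors
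determine $\Phi_\pi$, because $t^r$ is a fixed linear function of the
$\sigma(E^r_k)$ and agrees with $\Phi_\pi$ on an open set. So
$\Phi_\pi=\Phi_{\pi'}$, whence $\Omega_\pi=\Omega_{\pi'}$ and $\pi=\pi'$. This
gives $(q!)^r$ vertices. The second claim follows from Lem.~\ref{lem:vertices}
and \eqref{eq:count}. \qed
\end{proof}

\subsection{Other Alphabets}

Over two letters, a uniform language has at most two vertices. However, two
letters can imitate more as long as the words are not too long.

\begin{proposition}\label{prop:two}
For every $r\geq1$ there is a finite language $L\subseteq\{a,b\}^*$, given by a
CNF grammar with $O(r)$ variables, with the following property. If
$L\cap w_1^*\cdots w_k^*$ has a word of every length that occurs in $L$, then
$k\geq2^r$. In particular $\wid(L)\geq2^r$.
\end{proposition}
\begin{proof}
Let $F=F_{2,r}$, whose words have length $6\cdot4^{r-1}$, and let $a_3$ be a new
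letter. Put $m=2^{r+2}$ and $K=2^{3r+4}$. Let $\phi$ be the homomorphism with
$\phi(a_i)=ba^{K^i}$ for $0\leq i\leq3$, and let $L=\phi((Fa_3)^m)$. Repeated
squaring gives a CNF grammar with $O(r)$ variables. All words $x\in(Fa_3)^m$ have
the same length, which is less than $K$. So $|\phi(x)|$ determines $\Pi(x)$.

Suppose that $k<2^r$. For each vertex $v$ of $F$, the expression contains a word
$z_v=\phi(x_1a_3\cdots x_ma_3)$ with $x_j\in F$ and $\sum_j\Pi(x_j)=mv$. Then
$\Pi(x_j)=v$ for all $j$, so the $m$ blocks $\phi(x_ja_3)$ have equal length. Some
factor $w_i^e$ of $z_v$ is at least as long as four blocks. It contains three
consecutive blocks, and hence a word $\phi(a_3x_ja_3)b$.

There are at least $2^r$ vertices, so two distinct vertices $v,v'$ use the same
index $i$. Say that the power for $v$ is no longer than the power for $v'$. It is
then a factor of $z_{v'}$. So $z_{v'}$ contains $\phi(a_3xa_3)b$ for some $x\in F$
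with $\Pi(x)=v$. The letter $b$ delimits the code words and $a_3$ delimits the
blocks. Hence $\Pi(x)=v'$, a contradiction. \qed
\end{proof}

\noindent
{\bf The Lower Bounds of Th.~\ref{th:main}.}
Let $q$ be a power of two with $4\leq q<p$, and take
$r=\lfloor n/(q(\log q+4))\rfloor$ in Prop.~\ref{prop:lower}. Since
$q!\geq(q/4)^q$,
\[ \log\rank(n,p)\geq\Bigl(1-\frac{6}{\log q+4}\Bigr)n-q\log q. \]
(If $r=0$, the right side is negative.) A large fixed $q$ gives (i). For (ii), let
$q$ be the largest power of two that is at most $\min(p-1,\sqrt n)$.

For (iii) there are three cases. If $p=2$, use Prop.~\ref{prop:two}. If
$3\leq p\leq n$, then $q=2$ gives $\rank(n,p)\geq2^{\lfloor n/10\rfloor}$. If
$p>n$, let $m=\lfloor n/2\rfloor$ and choose disjoint alphabets
$\Sigma_1,\ldots,\Sigma_m$, each with
$\lfloor p/m\rfloor\geq\max(2,p/n)\geq(2+p/n)^{1/2}$ letters. Every word of
$F=\Sigma_1\cdots\Sigma_m$ gives its own vertex, and $F^+$ has a CNF grammar with
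$2m-1$ variables. By Lem.~\ref{lem:vertices}, $\rank(n,p)\geq(2+p/n)^{m/2}$.

\section{Constructing a Cover with Few Words}\label{sec:upper}

Fix a CNF grammar with $n$ variables, $p$ letters and language $L$. We may assume
that $L\neq\emptyset$ and that every variable derives a terminal word. Put
\[ N=|\delta|\leq n^3+np,\qquad C=\binom{n+p}{n}. \]
We first define a family of pumps and show that it is small. We then show that it
contains every pump with a certain optimality property, and finally that such
pumps suffice.

\subsection{Certified Circulations}

Let $\Delta\subseteq\reals^I$ be the simplex with vertices $0$, $2\unit_X$ for
$X\in\X$, and $\unit_a$ for $a\in\Sigma$. It contains the Parikh image of every
head and every body, and $(n+p)!\vol(\Delta)=2^n$. A circulation is
\emph{elementary} if it is a circuit of $A^\X$.

\begin{lemma}\label{lem:elem}
All minors of $A$ have absolute value at most $2^n$. Every elementary circulation
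$f$ satisfies $\|f\|\leq(n+1)2^n$ and counts the productions of a pump
$X_f\Rightarrow^*u_fX_fv_f$ with $X_f\in\var(f)$.
\end{lemma}
\begin{proof}
Consider a square submatrix with row set $J$. Each of its columns is a difference
of two points in the projection of $\Delta$ to $\reals^J$. By monotonicity of the
mixed volume, its determinant is at most $2^{|J\cap\X|}$ in absolute value. A
circuit of $A^\X$ has at most $n+1$ nonzero entries, which gives the bound on
$\|f\|$.

In the graph that $\supp f$ defines on $\var(f)$, pick one variable from each
strongly connected component that has no incoming edge. Call them
$X_1,\ldots,X_s$. Add productions $S'\to X_1\cdots X_s$ and $X_i\to\#_i$, with a
new initial variable $S'$ and new letters $\#_i$. By Lem.~\ref{lem:euler}, $f$
together with one use of each new production is a run. In a derivation tree for
it, $\#_i$ lies below the $i$-th child of the root, since $X_i$ is not reachable
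from any other $X_j$. So $f$ is a sum of vectors that count pumps at
$X_1,\ldots,X_s$. Each is an integer circulation supported in $\supp f$, hence a
nonnegative integer multiple of $f$. One of them therefore equals $f$. \qed
\end{proof}

We fix one such pump for each elementary $f$. Note that $|u_fv_f|\leq\|f\|$.

\smallskip\noindent
{\bf Min-Plus Equations.}
Choose real \emph{costs} $c_\rho$ ($\rho\in\delta$) and $c_i$ ($i\in I$) that
together are linearly independent over the rationals. We write
$c\cdot g=\sum_\rho c_\rho g_\rho$. For $X\in\X$, let $T_X$ be the list of the
following functions of $y\in\reals^I$:
\[ y_X,\qquad c_\rho+y\cdot\Pi(\alpha)\quad
\text{for each }\rho=(X\to\alpha)\in\delta. \]
We call $y$ a \emph{solution} if $|T_X(y)|\geq2$ for all $X$. This is the min-plus
form of the equations $X-\sum_{X\to\alpha}\alpha=0$. The function $y_X$ need not
be among those that attain the minimum; Prop.~\ref{prop:stable} relies on this
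freedom.

A production $\rho$ with head $X$ is \emph{tight} at $y$ if $T_X(y)$ contains both
$y_X$ and the function of $\rho$. A circulation $f$ is \emph{certified} if there
is a solution at which all productions of $\supp f$ are tight. Let $\mathcal E$
be the set of certified elementary circulations.

\begin{proposition}\label{prop:count}
$|\mathcal E|\leq p\,2^{n-1}C^2$.
\end{proposition}
\begin{proof}
Add one more list $T_0$, made of the constant $0$ and the functions $c_i+y_i$ for
$i\in I$. All gradients in the $n+1$ lists lie in $\Delta$.

Fix any $y$. In each list $T$, choose one function of $T(y)$ and subtract its
gradient from the gradients of the other functions of $T(y)$. We claim that these
\emph{differences at $y$}, for all lists together, are linearly independent.
Otherwise there is a nontrivial rational combination of minimal functions whose
gradient is zero and whose coefficients sum to zero within each list. Its value at
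$y$ is zero, so its constant term is zero. By the choice of the costs, all
functions with a nonzero constant term have coefficient zero. Each list has only
one other function, so all coefficients vanish, a contradiction.

Now let $y$ be a solution. The points $y'$ with $T(y')\supseteq T(y)$ for all
$n+1$ lists form a nonempty polyhedron. It contains no line, because no function
of $T_0$ is minimal along a whole line. Let $y^*$ be one of its vertices. It is a
solution, and every production tight at $y$ is tight at $y^*$. Moreover, the
differences at $y^*$ span $\reals^I$, so they form a basis. Call a solution with
this last property \emph{basic}. We have shown that basic solutions suffice to
certify all of $\mathcal E$.

For a basic solution $y^*$, put $k_X=|T_X(y^*)|-1$ and $k_0=|T_0(y^*)|-1$. Then
$k_X\geq1$, $k_0\geq0$ and $k_0+\sum_Xk_X=n+p$. There are $C$ such tuples. Given
one, apply Lem.~\ref{lem:bezout}(a) to the $n+p$ lists obtained by repeating each
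$T_X$ $k_X$ times and $T_0$ $k_0$ times. Every basic solution with this tuple is
among the at most $2^n$ points counted there. So there are at most $2^nC$ basic
solutions.

Finally, fix a basic solution. The columns $A_\rho$ of its tight productions are
linearly independent, by the claim with $y_X$ chosen whenever it is minimal. If
the corresponding columns of $A^\X$ have rank $s\leq n$, there are thus at most
$s+p$ of them. An elementary circulation supported on them is determined by any
$s+1$ of them that have rank $s$ and include its support. So the solution
certifies at most $\binom{s+p}{s+1}\leq\binom{n+p}{n+1}\leq pC/2$ elementary
circulations. \qed
\end{proof}

\subsection{Stable Circulations Are Certified}

A nonzero circulation $f$ is \emph{stable} if $c\cdot f\leq c\cdot f'$ for every
circulation $f'$ such that $Af'=Af$ and all of $\var(f')$ is reachable from
$\var(f)$ via $\supp f'$.

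Without the reachability condition, a certificate would follow from linear
programming duality. But a cheaper circulation may use variables that the
derivation at hand cannot reach, and then it is not a valid replacement. We handle
those variables with Lem.~\ref{lem:bezout}(b). The next lemma supplies its
hypothesis. For $D\subseteq\delta$, let $\X(D)$ be the set of variables that occur
in $D$.

\begin{lemma}\label{lem:raise}
Let $D\subseteq\delta$ and $W\subseteq\X(D)$, and put $O=\X(D)\setminus W$.
Suppose that every variable of $O$ derives a word over $\Sigma\cup W$ using $D$.
Let $d\in\reals^D$ and $y\in\reals^I$ be such that the \emph{slack}
$d_\rho+y\cdot A_\rho$ is nonnegative for every $\rho\in D$. Then the coordinates
of $y$ in $O$ can be weakly increased so that
\begin{enumerate}
\item all slacks remain nonnegative, and
\item each $X\in O$ is the head of some $\rho_X\in D$ of slack zero, and the
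columns $A_{\rho_X}$, restricted to the rows in $O$, are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
For $X\in O$, consider the derivation trees that use $D$ and have root $X$, inner
nodes in $O$ and leaves in $\Sigma\cup W$. There is at least one. The weight of
such a tree is the sum of $d$ over its productions plus the sum of $y$ over its
leaves. This equals $y_X$ plus the sum of the slacks of its productions. So the
least weight is attained and is at least $y_X$. Replace each $y_X$, $X\in O$, by
this least weight.

Productions with head in $O$ have nonnegative slack by minimality. The slacks of
the others do not decrease. Let $\rho_X$ be the root production of a smallest tree
of least weight for $X$. Its subtrees have least weight too. So $\rho_X$ has slack
zero, and the variables of $O$ in its body have smaller trees of least weight.
Ordering $O$ by the size of these trees makes the restricted matrix triangular,
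with $-1$ on the diagonal. \qed
\end{proof}

\begin{proposition}\label{prop:stable}
Every stable circulation is certified.
\end{proposition}
\begin{proof}
Let $f$ be stable. Call $D\subseteq\delta$ \emph{admissible} if
$\supp f\subseteq D$ and every variable of $\X(D)$ derives a word over
$\Sigma\cup\var(f)$ using $D$, possibly in zero steps. We show by induction on
$|D|$ that, for admissible $D$, the circulation $f$ is certified in the grammar
$(\X(D),\Sigma,D)$. This suffices, since $\delta$ is admissible.

Let $\mathcal P$ be the polyhedron of circulations $f'$ with $\supp f'\subseteq D$
and $Af'=Af$. Let $D^\circ$ be the union of their supports. By convexity, some
$f^\circ\in\mathcal P$ has support $D^\circ$. Let $W$ be the set of variables
reachable from $\var(f)$ via $D^\circ$. Let $D'$ be the set of productions of
$D^\circ$ with head in $W$. Then $\supp f\subseteq D'$ and $\X(D')=W$.

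We check that $D'$ is admissible. Let $Z$ be the set of variables of
$\var(f^\circ)$ that derive no word over $\Sigma\cup\var(f)$ using $D^\circ$. Every
production of $D^\circ$ with head in $Z$ has a variable of $Z$ in its body. So for
each $\rho\in D^\circ$, the entries of $A_\rho$ in the rows $Z$ have a nonnegative
sum. Since $A^\X f^\circ=0$, all these sums are zero. Hence no production of
$D^\circ$ leads from outside $Z$ into $Z$. As $Z$ is disjoint from $\var(f)$, it is
disjoint from $W$. Derivations from $W$ that use $D^\circ$ use only $D'$, so $D'$
is admissible.

\smallskip\noindent
{\bf Case $D'=D$.}
Let $f'\in\mathcal P$ and $0<\epsilon<1$. The circulation
$(1-\epsilon)f'+\epsilon f^\circ$ has support $D^\circ=D'$, so it meets the
reachability condition and costs at least $c\cdot f$. Letting $\epsilon\to0$ shows
that $f$ has least cost in $\mathcal P$. By duality there is a $y$ with
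$c_\rho+y\cdot A_\rho\geq0$ on $D$ and equality on $\supp f$. Apply
Lem.~\ref{lem:raise} with $d=c$ and with $\var(f)$ in the role of $W$. The slacks
on $\supp f$ do not change. Now all slacks are nonnegative, and every variable of
$\X(D)$ is the head of a production of slack zero. So $y$ is a solution for $D$
that certifies $f$.

\smallskip\noindent
{\bf Case $D'\neq D$.}
By induction, some $y$ is a solution for $D'$ that certifies $f$. Strict
complementarity, for the zero objective on $\mathcal P$, gives $z\in\reals^I$ with
$z\cdot A_\rho=0$ on $D^\circ$ and $z\cdot A_\rho>0$ on $D\setminus D^\circ$. Apply
Lem.~\ref{lem:raise} to $z$, with $d=0$ and $O=\X(D)\setminus W$. Afterwards
$z\cdot A_\rho\geq0$ on $D$. Let $D^z$ be the set of productions of $D$ with
equality. The productions of $D^z$ with head in $W$ are still exactly those of
$D'$: these involve no variable of $O$, and the slacks of the others were positive
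and have not decreased.

Keep the coordinates of $y$ outside $O$ fixed. For $X\in O$, take the list made of
$y_X$ and the functions of the productions of $D^z$ with head $X$, viewed as affine
functions on $\reals^O$. By item~2 of Lem.~\ref{lem:raise}, these lists are
transversal. By Lem.~\ref{lem:bezout}(b), we can reset the coordinates in $O$, if
there are any, so that each list attains its minimum at least twice. The lists for
$D'$ are unaffected. So $y$ is now a solution for $(\X(D),\Sigma,D^z)$ that
certifies $f$.

Replace $y$ by $y+\lambda z$. In the list of $X$, this adds $\lambda z_X$ to $y_X$
and $\lambda z_X+\lambda z\cdot A_\rho$ to the function of $\rho$. For large
$\lambda$, no production of $D\setminus D^z$ attains a minimum, and the comparisons
among the remaining functions are unchanged. We obtain a solution for $D$ that
certifies $f$. \qed
\end{proof}

\subsection{Decomposing a Run}

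Put $\Lambda=7nN^24^n$.

\begin{proposition}\label{prop:decomp}
For every $w\in L$ there are a run $g_0$ with $\|g_0\|\leq\Lambda$, circulations
$f_1,\ldots,f_m\in\mathcal E$ with $m\leq N$ and $\supp f_j\subseteq\supp g_0$, and
$e_1,\ldots,e_m\in\nats$, such that $A(g_0+\sum_je_jf_j)=\Pi(w)-\unit_S$.
\end{proposition}
\begin{proof}
Since the grammar is in CNF, only finitely many runs $g$ satisfy
$Ag=\Pi(w)-\unit_S$. Choose one whose support is maximal under inclusion, and which
has least cost among those with that support. Let
$H=\{\rho\mid g_\rho>N2^n\}$.

\smallskip\noindent
{\bf Nonzero circulations supported in $H$ are stable.}
Let $f$ be one, and let $f'$ be as in the definition of stability. Take a conformal
decomposition $f'-f=\sum_i\lambda_ix_i$ into at most $N$ circuits of $A$. Their
entries are at most $2^n$ in absolute value, and their negative entries lie in $H$.
So $g+\sum_ix_i$ is a nonnegative integer vector with support
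$\supp g\cup\supp f'$. It has the same image under $A$ as $g$. By
Lem.~\ref{lem:euler} and the reachability condition on $f'$, it is a run.
Maximality gives $\supp f'\subseteq\supp g$. Then each $g+x_i$ is a run with the
same support as $g$, so $c\cdot x_i\geq0$. Hence $c\cdot f'\geq c\cdot f$.

\smallskip\noindent
{\bf The remainder is small.}
Among the circulations supported in $H$ with $f_\rho\leq g_\rho-1$ on $H$, let $f$
have maximal norm. Put $h_\rho=g_\rho-1-f_\rho$ on $H$ and $h_\rho=0$ elsewhere. By
maximality, no nonzero circulation is supported in $\supp h$. The entries of
$g-f-h$ lie between $0$ and $N2^n$, and the columns of $A$ have norm at most $3$.
So the vector
\[ b=A^\X h=-\unit_S-A^\X(g-f-h) \]
satisfies $\|b\|\leq4N^22^n$.

The polyhedron $\{h'\geq0\mid\supp h'\subseteq\supp h,\ A^\X h'=b\}$ contains $h$.
It is bounded, since a direction of unboundedness would be a circulation. Each of
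its vertices has at most $n$ nonzero entries. By Cramer's rule and
Lem.~\ref{lem:elem}, each entry is at most $2^n\|b\|$. Hence
$\|h\|\leq4nN^24^n$ and $\|g-f\|\leq5nN^24^n$.

\smallskip\noindent
{\bf Rounding.}
Take a conformal decomposition $f=\sum_{j=1}^m\lambda_jf_j$ into $m\leq N$ circuits
of $A^\X$. The $f_j$ are elementary circulations supported in $H$. They are stable,
so they lie in $\mathcal E$ by Prop.~\ref{prop:stable}. Put
$e_j=\lfloor\lambda_j\rfloor$ and $g_0=g-\sum_je_jf_j$. Since $g-f\leq g_0\leq g$,
the integer vector $g_0$ has the same support as $g$. It is a run by
Lem.~\ref{lem:euler}. Finally,
$\|g_0\|\leq\|g-f\|+N(n+1)2^n\leq\Lambda$. \qed
\end{proof}

Take a derivation tree for $g_0$. For each $j$, choose a node of this tree labelled
$X_{f_j}$ and insert there $e_j$ copies of the pump of $f_j$. The resulting word
lies in $L$ and has Parikh image $\Pi(w)$. We call it a \emph{normal form} of $w$.
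It arises from a word of length at most $\Lambda$ by inserting at most $2N$ powers
of words $u_f$ or $v_f$ with $f\in\mathcal E$, none inside another.

\begin{corollary}\label{cor:upper}
The language of a CNF grammar with $n$ variables and $p$ letters has a cover of
rank at most $p\,2^{n+1}C^2$ and size at most $4^nC^2(n+p)^{O(1)}$.
\end{corollary}
\begin{proof}
Let $\Sigma=\{a_1,\ldots,a_p\}$ and $B_1=(a_1^*\cdots a_p^*)^\Lambda$. Let $B_2$ be
the product of the expressions $u_f^*v_f^*$ over $f\in\mathcal E$, with empty words
left out. Then $(B_1B_2)^{2N}B_1$ contains all normal forms, so it is a cover. Its
rank is at most $p+2|\mathcal E|$, and its size is at most
$(2N+1)p\Lambda+2N|\mathcal E|(n+1)2^n$. Apply Prop.~\ref{prop:count}. \qed
\end{proof}

\noindent
{\bf The Upper Bounds of Th.~\ref{th:main}.}
If $p=o(n)$, then $\log C\leq p\log(3(n+p)/p)=o(n)$, which gives (ii). In general,
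$n+p\leq C$ and $\log C\leq n\log(3(n+p)/n)$, which gives (iii). The proof of
Th.~\ref{th:main} is complete.

The irrational costs serve only in the analysis. By Parikh's theorem it is
decidable whether a given expression is a cover, so a cover within the bounds of
Cor.~\ref{cor:upper} can be found by search.

\section{Applications}\label{sec:appl}

We now apply both bounds to other descriptions of a Parikh image, and to one of the
verification problems studied in \cite{GMM}.

\subsection{Semilinear Sets and Bounded Grammars}

Parikh's theorem writes $\Pi(L)$ as a finite union of linear sets
$x_0+\nats x_1+\cdots+\nats x_m$. We count the distinct \emph{periods} $x_i$,
$i\geq1$, in the whole union.

\begin{proposition}\label{prop:periods}
Let $p\to\infty$ and $p=o(n)$. For CNF grammars with $n$ variables and $p$ letters,
the least number of distinct periods in a semilinear description of the Parikh
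image is $2^{n+o(n)}$ in the worst case.
\end{proposition}
\begin{proof}
For each run $g_0$ with $\|g_0\|\leq\Lambda$, take the linear set whose constant is
the Parikh image of a word derived by $g_0$, and whose periods are the
$\Pi(u_fv_f)$ with $f\in\mathcal E$ and $X_f\in\var(g_0)$. These sets lie in
$\Pi(L)$, and by Prop.~\ref{prop:decomp} their union is $\Pi(L)$. They use at most
$|\mathcal E|$ periods.

Conversely, let $F$ be uniform and take any semilinear description of $\Pi(F^+)$.
All its periods lie in the closed cone spanned by $\Pi(F)$. For a vertex $v$, one
of the linear sets contains infinitely many multiples of $v$. So $v$ is a
nonnegative combination of its periods. As $v$ spans an extreme ray of the cone, one
of these periods is a positive multiple of $v$. Take $F=F_{q,r}$ with the
parameters used for Th.~\ref{th:main}(ii). \qed
\end{proof}

A language is \emph{bounded} if it is contained in some $w_1^*\cdots w_k^*$. The
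main theorem of \cite{GMM} provides a bounded context-free $L'\subseteq L$ with
$\Pi(L')=\Pi(L)$. One might hope that a grammar for $L'$ can be much smaller than a
cover. In the worst case it cannot, even if only its variables are counted.

\begin{proposition}\label{prop:grammars}
Let $p\to\infty$ and $p=o(n)$. For languages $L$ of CNF grammars with $n$ variables
and $p$ letters, the least number of variables in a context-free grammar, with
bodies of any length, for a bounded $L'\subseteq L$ with $\Pi(L')=\Pi(L)$ is
$2^{n+o(n)}$ in the worst case. The lower bound holds even without the condition
$L'\subseteq L$.
\end{proposition}
\begin{proof}
Let $F$ be uniform with $M$ vertices. Let $G'$ be a grammar without useless
variables whose language is bounded and has Parikh image $\Pi(F^+)$. The usual proof
of Parikh's theorem gives a semilinear description whose periods are vectors
$\Pi(uv)$ for pumps $X\Rightarrow^*uXv$ of $G'$. By the previous proof, every vertex
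is proportional to one of them.

Since the language is bounded, for each $X$ there are words $x,x'$ such that all
pumps at $X$ have $u\in x^*$ and $v\in(x')^*$ \cite[Th.~5.1]{GS64}. So their vectors
span a space of dimension at most two. Three distinct vertices are not collinear
and have the same coordinate sum, so they are linearly independent. Hence $G'$ has
at least $M/2$ variables. Take $F=F_{q,r}$ as before.

For the upper bound, use an initial variable $S'$ and variables $[f,j]$ for
$f\in\mathcal E$ and $1\leq j\leq N$. A \emph{$j$-form} of $X$ is obtained from a
string of length at most $\Lambda$, derivable from $X$ in zero or more steps, by
replacing each occurrence of a variable $Y$ by some $[f,j]$ with $X_f=Y$. For
$j=N+1$ only terminal strings are allowed. The productions are
\begin{align*}
S'&\to\alpha &&\text{for each $1$-form $\alpha$ of $S$,}\\
[f,j]&\to u_f\,[f,j]\,v_f,\\
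[f,j]&\to\alpha &&\text{for each $(j+1)$-form $\alpha$ of $X_f$.}
\end{align*}
The language is contained in $L$. It contains all normal forms, since these use at
most $N$ insertions. It is bounded, by downward induction on $j$, because finite
unions and products of bounded languages are bounded. There are $1+N|\mathcal E|$
variables. \qed
\end{proof}

\subsection{Recursive Counter Machines}

In \cite{GMM}, the configurations that a counter machine reaches along a
context-free language $L$ of transition sequences are approximated in rounds. Round
$i$ chooses an expression $B_i$, computes what is reachable along the remaining
words of $L$ that match $B_i$, and removes those words. One could try to avoid a
large cover by using small expressions and more rounds.

\begin{corollary}
For every $\epsilon>0$ there is a machine whose transitions only increment
counters, and for all large $n$ a CNF grammar over its transitions with at most $n$
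variables, with the following property. If rounds with arbitrary expressions
$B_1,\ldots,B_m$ find all configurations reachable from zero, then these
expressions together contain at least $(2-\epsilon)^n$ distinct words.
\end{corollary}
\begin{proof}
Take a language $L$ given by Th.~\ref{th:main}(i), and let each letter increment its
own counter. The set reached along any $L'\subseteq L$ is $\Pi(L')$. Each $B_i$ is
contained in the product $B_1\cdots B_m$, so this product is a cover of $L$. \qed
\end{proof}

\end{document}
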